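# CAUSAL FACTORIZATION FROM A SINGLE OUTPUT COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammer and Heymann characterized causal factorization of linear systems over a field by an inclusion of latency kernels. We give a short proof of their theorem which uses only the fact that a linear map on a subspace extends to the whole space. The proof does not need their assumption that the value spaces are finite dimensional. The same argument characterizes the factors that use a prescribed set of delays.

## 1. Introduction.

In the algebraic theory of linear systems (Kalman et al. [1969], Hautus and Heymann [1978]), signals are formal Laurent series in $z^{-1}$ with coefficients in a vector space over a field $K$. A system is a map that is linear over the field $\Lambda K=K((z^{-1}))$. Hammer and Heymann [1981] showed that realizing a precompensator by dynamic output feedback comes down to the following question: given systems $\bar f$ and $\bar h$ with the same input space, is there a causal system $\bar g$ with $\bar h=\bar g\cdot\bar f$? Their central result, Theorem 5.2 of that paper, gives the answer for finite dimensional value spaces. Such a $\bar g$ exists exactly when the *latency kernel* of $\bar f$, the set of inputs producing no output before time zero, is contained in that of $\bar h$. The transposed question is familiar as model matching (see, e.g., Antsaklis [1986]).

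The original proof first finds a possibly noncausal factor over $\Lambda K$, and then makes it causal by projecting onto $\operatorname{Im}\bar f$ along a suitable complement. That complement comes from a theory of proper bases, whose existence is proved by an infinite elimination process. Standard tools can replace this theory, notably the Smith form over $K[[z^{-1}]]$ (see, e.g., Newman [1972]) or the non-Archimedean Hahn–Banach theorem of Ingleton [1952]. Each of these routes needs a structure or extension theorem that keeps track of orders of series.

The proof below needs no such theorem, because it factors over $K$ instead of $\Lambda K$. The kernel inclusion makes the output of $\bar h$ at time $-1$ a $K$-linear function of the outputs of $\bar f$ at times $-1,-2,\dots$. The coefficients of this function form the impulse response of a causal factor.

Recovering a shift-invariant map from one of its coefficients is an old device. It underlies the construction of injective modules by Eckmann and Schopf [1953] and the duality theory of discrete behaviors (Oberst [1990], Bourlès et al. [2015]). The closest precedent is in Hammer and Heymann [1981] itself, where the device appears in formulas (2.15)–(2.16) and is used for *static* factorization in Theorem 5.10. Our contribution is the observation that, applied to the whole past of the output, it proves the causal theorem outright. We know of no earlier proof of that theorem along these lines.

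Notation and the one fact needed from linear algebra are set out in §2. The theorem is proved in §3. Factors with prescribed delays, and rational factors, are treated in §4.

## 2. Laurent series, causality and latency kernels.

Let $K$ be any field and $S$ a $K$-linear space. We write $\Lambda S$ for the space of series

$$
s=\sum_{t\in\mathbb Z}s_tz^{-t},\qquad s_t\in S,\quad s_t=0\ \text{ for all sufficiently negative } t. \tag{2.1}
$$

Convolution makes $\Lambda K$ a field and $\Lambda S$ a $\Lambda K$-linear space. In particular, multiplication by a power of $z$ is a shift:

$$
(z^ks)_t=s_{t+k}. \tag{2.2}
$$

The *order* $\operatorname{ord}s$ is the least $t$ with $s_t\ne0$, and $\operatorname{ord}0=\infty$. The series of nonnegative order form the set $\Omega^-S$, and $\pi^-:\Lambda S\to\Lambda S/\Omega^-S$ denotes the projection.

Let $U$, $Y$ and $W$ be $K$-linear spaces. A $\Lambda K$-linear map $\bar g:\Lambda Y\to\Lambda W$ is *causal* if $\operatorname{ord}\bar g(y)\ge\operatorname{ord}y$ for all $y$. The *latency kernel* of a $\Lambda K$-linear map $\bar f:\Lambda U\to\Lambda Y$ is

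$$
\ker\pi^-\bar f=\{u\in\Lambda U\mid \bar f(u)_t=0\ \text{ for all } t<0\}. \tag{2.3}
$$

Any sequence of $K$-linear maps $G_0,G_1,\ldots:Y\to W$ defines a map $\bar g:\Lambda Y\to\Lambda W$, with *transfer function* $\sum_{k\ge0}G_kz^{-k}$, by

$$
\bar g(y)_t=\sum_{k\ge0}G_k\,y_{t-k}. \tag{2.4}
$$

Each sum is finite and vanishes for $t<\operatorname{ord}y$. For $\alpha\in\Lambda K$, the coefficient of $z^{-t}$ in both $\bar g(\alpha y)$ and $\alpha\bar g(y)$ is the finite sum $\sum_{i+j+k=t}\alpha_iG_ky_j$. Thus $\bar g$ is $\Lambda K$-linear and causal.

We shall use the following textbook fact.

**Lemma 2.5.** *If $A:X\to V$ and $B:X\to W$ are $K$-linear maps with $\ker A\subset\ker B$, then $B=CA$ for some $K$-linear map $C:V\to W$.*

*Proof.* The rule $C(Ax):=Bx$ is well defined and linear on $\operatorname{Im}A$. Extend it by zero on any complement of $\operatorname{Im}A$ in $V$. □

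## 3. Causal factorization.

For finite dimensional $U$, $Y$ and $W$, the following is Theorem 5.2 of Hammer and Heymann [1981].

**Theorem 3.1.** *Let $U$, $Y$ and $W$ be linear spaces over a field $K$, and let $\bar f:\Lambda U\to\Lambda Y$ and $\bar h:\Lambda U\to\Lambda W$ be $\Lambda K$-linear. The following are equivalent.*

(i) *$\bar h=\bar g\cdot\bar f$ for some causal $\Lambda K$-linear map $\bar g:\Lambda Y\to\Lambda W$.*

(ii) *$\ker\pi^-\bar f\subset\ker\pi^-\bar h$.*

*Proof.* A causal map sends $\Omega^-Y$ into $\Omega^-W$, so (i) implies (ii).

Assume (ii), and consider the $K$-linear maps

$$
A(u):=\big(\bar f(u)_{-1},\,\bar f(u)_{-2},\,\dots\big)\in\bigoplus_{k\ge0}Y,\qquad B(u):=\bar h(u)_{-1}\in W.
$$

The values of $A$ lie in the direct sum by (2.1). Since $\ker A=\ker\pi^-\bar f\subset\ker\pi^-\bar h\subset\ker B$, Lemma 2.5 gives $B=CA$ with $C$ a $K$-linear map. If $G_k:Y\to W$ denotes the restriction of $C$ to the $k$th summand, this reads

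$$
\bar h(u)_{-1}=\sum_{k\ge0}G_k\,\bar f(u)_{-1-k}\qquad\text{for all }u\in\Lambda U. \tag{3.2}
$$

Replace $u$ by $z^{t+1}u$. Since $\bar f$ and $\bar h$ commute with powers of $z$, (2.2) gives

$$
\bar h(u)_t=\sum_{k\ge0}G_k\,\bar f(u)_{t-k}\qquad\text{for all }u\in\Lambda U,\ t\in\mathbb Z.
$$

Thus $\bar h=\bar g\cdot\bar f$, where $\bar g$ is the causal map (2.4). □

**Remark 3.3.** No assumption on the rank, order, causality or rationality of $\bar f$ and $\bar h$ has been made. The only choice in the proof is that of a complement in Lemma 2.5. In arbitrary dimension it is supplied by Zorn's lemma. When $Y$ is finite dimensional, $\bigoplus_{k\ge0}Y$ has a countable basis, and a complement is spanned by those basis vectors that are not in the span of $\operatorname{Im}A$ and their predecessors.

**Remark 3.4.** The original proof passes through Lemma 4.2, Theorem 4.4, Corollaries 4.5, 4.7 and 4.8, and Lemma 5.1 of Hammer and Heymann [1981], and then applies Lemma 2.5 over $\Lambda K$. A proof by the Smith form must first diagonalize $\bar f$ by invertible matrices over $K[[z^{-1}]]$, and then treat the zero and nonzero diagonal entries separately. A proof by Ingleton's theorem must first construct the factor on $\operatorname{Im}\bar f$, check that it does not lower orders, and then invoke an extension theorem that preserves this property.

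These steps are needed because an arbitrary $\Lambda K$-linear extension from $\operatorname{Im}\bar f$ can fail to be causal. In the proof above *every* $K$-linear extension from $\operatorname{Im}A$ works, since only the delays $k\ge0$ occur in (3.2).

## 4. Prescribed delays and rational factors.

Nothing in this section is needed for Theorem 3.1. We first note that retaining only some coordinates of $A$ controls which delays occur in the factor.

**Theorem 4.1.** *Let $\bar f$ and $\bar h$ be as in Theorem 3.1, and let $T$ be a set of nonnegative integers. The following are equivalent.*

(i) *$\bar h=\bar g\cdot\bar f$ for some $\bar g$ with a transfer function of the form $\sum_{k\in T}G_kz^{-k}$.*

(ii) *Every $u\in\Lambda U$ with $\bar f(u)_{-k}=0$ for all $k\in T$ satisfies $\bar h(u)_0=0$.*

*Proof.* Condition (i) gives

$$
\bar h(u)_0=\sum_{k\in T}G_k\,\bar f(u)_{-k}\qquad\text{for all }u\in\Lambda U, \tag{4.2}
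$$

and hence (ii). Conversely, under (ii), Lemma 2.5 applies to $A(u):=(\bar f(u)_{-k})_{k\in T}\in\bigoplus_{k\in T}Y$ and $B(u):=\bar h(u)_0$. It yields maps $G_k$ satisfying (4.2). Replacing $u$ by $z^tu$, for each $t\in\mathbb Z$, gives (i). □

For $T=\{0\}$ this is, up to a shift of time, the static factorization theorem of Hammer and Heymann [1981, Theorem 5.10]. For $T=\{0,\dots,d\}$ it characterizes factorization through a map with memory at most $d$.

Finally, the factor constructed in §3 need not be rational, even when $\bar f$ and $\bar h$ are. Rationality is not part of the Hammer–Heymann theorem, but the Smith form route does provide it for rational data. A standard truncation recovers it here as well.

**Corollary 4.3.** *Let $U$, $Y$ and $W$ be finite dimensional, and let $\bar f$ and $\bar h$ be given by matrices $F$ and $H$ over $K(z)\subset\Lambda K$. If $\ker\pi^-\bar f\subset\ker\pi^-\bar h$, then $H=RF$ for some causal matrix $R$ over $K(z)$.*

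*Proof.* By Theorem 3.1, the linear system $XF=H$ has a causal solution $G$ over $\Lambda K$. The system has coefficients in $K(z)$, so Gaussian elimination gives

$$
G=R_0+\sum_{i=1}^n\alpha_iR_i,
$$

where $\alpha_i\in\Lambda K$ and the $R_i$ are matrices over $K(z)$ with $R_0F=H$ and $R_iF=0$ for $i\ge1$. Truncate each $\alpha_i$ to a Laurent polynomial $\beta_i$, keeping enough terms that $(\alpha_i-\beta_i)R_i$ is causal. Then

$$
R:=R_0+\sum_{i=1}^n\beta_iR_i=G-\sum_{i=1}^n(\alpha_i-\beta_i)R_i.
$$

The first expression shows that $R$ is rational and $RF=H$. The second shows that $R$ is causal. □
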